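# Bounding the loss of the integer forward pass in dual dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** A standard heuristic for multi-stage stochastic integer programs computes the Bellman functions of the convex relaxation, and then takes integer decisions one stage at a time. We bound the loss of this policy over $T$ stages. The dynamics are additive, and each decision set is finite and relaxed to its convex hull. The state costs are convex with bounded total Lipschitz constant, and the relaxed Bellman functions are exact. If the differences between the state increments available at a stage lie in a fixed set of $N$ vectors, the expected cost exceeds the relaxed optimal value by $O((\log T)^{9N})$, on every finite scenario tree. For deterministic data, where the heuristic is known as relax-and-fix, the excess is bounded independently of $T$. Both results extend to a polyhedral final state constraint, provided that prices are bounded, constraints are deterministic with integer matrices, and the policy preserves integer feasibility.

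**Key-words:** stochastic integer programming, dual dynamic programming, relax-and-fix, error bound.

## 1 Introduction

We work with stages $t\in\{0,\dots,T\}$ and a finite filtered probability space $(\Omega,(\mathcal F_t),\mathbf P)$, with $\mathcal F_0$ trivial. This is an arbitrary scenario tree, and finite Markov chains are a particular case. We write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. The problem is

$$
\begin{aligned}
\min\quad &\mathbb E\sum_{t=0}^{T-1}\big[c_tu_t+g_{t+1}(x_{t+1})\big]\\
\text{subject to}\quad &u_t\in U_t,\quad u_t\ \ \mathcal F_t\text{-measurable},\\
&x_{t+1}=x_t+A_tu_t\in\mathbb R^m,\quad x_0=0.
\end{aligned}\tag{1}
$$

Here $U_t$ is a nonempty finite set of integer vectors, $A_t$ is the technology matrix, $c_t$ is the price vector and $g_t$ is a state cost. All four are $\mathcal F_t$-measurable. Section 6 adds a final constraint $x_T\in\mathfrak X_T$, as in the commodity contract model of Cen [4].

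**Assumption 1.1.** *There is a deterministic set $\mathcal D\subset\mathbb R^m$ of $N$ vectors, called directions, such that $A_t(v-w)\in\mathcal D$ for all $t$ and all $v,w\in U_t$.*

In particular $0\in\mathcal D$. If $A_t$ is integer and $\|A_t(v-w)\|_\infty\le\Delta$, one can take $N\le(2\Delta+1)^m$, whatever the number of stages and variables.

**Assumption 1.2.** *Each $g_t:\mathbb R^m\to\mathbb R$ is convex. There are constants $\Lambda_t\ge0$ and $\Lambda>0$ with $\sum_t\Lambda_t\le\Lambda$, such that $|g_t(x+ya)-g_t(x)|\le\Lambda_t|y|$ for all $x$, all $y\in\mathbb R$ and all $a\in\mathcal D$.*

The relaxation of (1) replaces $U_t$ by $\operatorname{conv}U_t$. Its Bellman functions are finite and convex. They are given by $Q_T=0$ and

$$
\mathcal Q_{t+1}=\mathbb E_t[g_{t+1}+Q_{t+1}],\qquad Q_t(x)=\min_{u\in\operatorname{conv}U_t}\big\{c_tu+\mathcal Q_{t+1}(x+A_tu)\big\}.\tag{2}
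$$

These are the functions that stochastic dual dynamic programming [10] approximates by cuts. The *integer forward pass* is any adapted policy such that

$$
u_t\in\operatorname*{argmin}_{v\in U_t}\big\{c_tv+\mathcal Q_{t+1}(x_t+A_tv)\big\}.\tag{3}
$$

The *loss* $\mathcal L$ of a policy is its expected cost minus $Q_0(0)$. For (3), this is the gap between the upper and lower bounds that the method reports. It also bounds the suboptimality of the policy in the integer problem.

Cen [4, Section 4] uses this heuristic, following Birge and Louveaux [3]. He strengthens the relaxation by cutting planes and observes that a large gap remains. He also notes that convex approximations deteriorate along the backward recursion. This raises the question of how the loss grows with the horizon.

Later work obtains exactness by binarizing the state, as in Zou, Ahmed and Sun [18], or by nonconvex cuts [11, 17]. Proximity theorems [5, 6] and rounding methods [8, 14] construct good integer solutions from relaxed ones, but they do not show that (3) finds one. For scalar swing contracts with integer volumes the relaxation is itself exact [2]. Bounded-loss results for re-solving heuristics [7, 16] concern other policies and assume a particular arrival model.

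With deterministic data, (3) is the relax-and-fix heuristic. Absi and van den Heuvel [1] show that its worst-case ratio can be unbounded in lot-sizing. The same device appears in mixed-integer model predictive control [9]. The usual analysis of greedy policies [15] charges the error of the value function at every stage, which gives a bound linear in $T$. We know of no earlier sublinear bound for (3).

In this article we prove the following.

- Under Assumptions 1.1 and 1.2, $\mathcal L\le C(N)\Lambda(\log 2T)^{9N}$ for every law of the data (Theorem 5.4).
- If moreover the data are deterministic, $\mathcal L\le C(N)\Lambda$ (Theorem 4.3).
- Both bounds hold with a final constraint $Bx_T\le\beta$ under Assumption 6.1, if (3) is restricted to decisions that have a feasible integer continuation. The constant then depends only on $\mathcal D$ and $B$ (Theorem 6.4).
- For a scalar state without final constraint, Assumption 1.1 can be replaced by a bound on the increments, and the loss has an explicit bound independent of $T$ (Theorem 4.1).

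These results do not follow from a bound on the integrality gap. A convex function within distance 1 of the true Bellman function can lead to a linear loss (Example 7.2).

The idea is that a stage is costly only if each of its decisions is beaten by another one at some nearby state. If many costly stages lay ahead and the slopes of $Q_t$ did not move, the relaxed optimal plan could be improved. The slopes must therefore move, and we show that the loss is too small to pay for this movement.

Section 2 recalls the dynamic programming identities, and Section 3 introduces the margin of a stage. Section 4 proves the bounds that are independent of the horizon, and Section 5 treats the general case. The final constraint is studied in Section 6. Section 7 gives two counterexamples.

## 2 Dynamic programming principle

A *relaxed policy* is an adapted sequence $u_t\in\operatorname{conv}U_t$. We define the Bellman residual

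$$
\ell_t(x,u)=c_tu+\mathcal Q_{t+1}(x+A_tu)-Q_t(x)\ \ge 0 .
$$

The two lemmas of this section are forms of the standard telescoping identity and of convex duality.

**Lemma 2.1.** *Each $Q_t$ is $\Lambda$-Lipschitz along each $a\in\mathcal D$. For a relaxed policy with states $(x_t)$ and loss $\mathcal L$, and for $y\in\mathbb R$,*

$$
\mathcal L=\mathbb E\sum_t\ell_t(x_t,u_t),\qquad \mathbb E\sum_t\ell_t(x_t+ya,u_t)\le\mathcal L+2\Lambda|y|.\tag{4}
$$

*Proof.* The available decisions do not depend on the state. Shifting the starting state by $ya$ thus changes the cost of any policy, and hence $Q_t$, by at most $\Lambda|y|$. By telescoping, the expected sum of the residuals of a policy started at $x$ is its expected cost minus $Q_0(x)$. Apply this at $x=0$ and at $x=ya$. $\square$

The next lemma extends one optimality cut to all later stages.

**Lemma 2.2.** *Fix a node of the tree at stage $j$ and a point $y\in\mathbb R^m$. There are adapted affine functions $H_s\le Q_s$, $j\le s\le T$, with slopes $\lambda_s$ and with $H_j(y)=Q_j(y)$, that have the following property. Put*

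$$
e_s=Q_s-H_s,\qquad \rho_s(u)=\max_{w\in U_s}(c_s+\lambda_sA_s)(u-w).
$$

*Then $\rho_s$ is affine and nonnegative on $\operatorname{conv}U_s$, and for $j\le s<T$, all $x$ and all $u\in\operatorname{conv}U_s$,*

$$
\mathbb E_s\,e_{s+1}(x+A_su)\le e_s(x)+\ell_s(x,u)-\rho_s(u).\tag{5}
$$

*Proof.* Let $(y_s,v_s)$ be an optimal relaxed trajectory from $y_j=y$, and take $\lambda_j\in\partial Q_j(y_j)$. Given $\lambda_s\in\partial Q_s(y_s)$, set $H_s(x)=Q_s(y_s)+\lambda_s(x-y_s)$. We have

$$
c_su+\mathcal Q_{s+1}(x+A_su)\ge H_s(x),
$$

with equality at $(y_s,v_s)$. Taking $u=v_s$ shows that $\lambda_s\in\partial\mathcal Q_{s+1}(y_{s+1})$. Taking $x=y_{s+1}-A_su$ shows that $v_s$ minimizes $(c_s+\lambda_sA_s)u$. Hence $\rho_s(u)=(c_s+\lambda_sA_s)(u-v_s)\ge0$.

By the sum rule [13, Theorem 23.8], $\lambda_s=\mathbb E_s[\gamma_{s+1}+\lambda_{s+1}]$ for some $\gamma_{s+1}\in\partial g_{s+1}(y_{s+1})$ and $\lambda_{s+1}\in\partial Q_{s+1}(y_{s+1})$. This defines $H_{s+1}$, and

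$$
\begin{aligned}
c_su+\mathbb E_s(g_{s+1}+H_{s+1})(x+A_su)&\ge c_su+\mathcal Q_{s+1}(y_{s+1})+\lambda_s(x+A_su-y_{s+1})\\
&=H_s(x)+\rho_s(u).
\end{aligned}
$$

Subtracting this from $c_su+\mathcal Q_{s+1}(x+A_su)=Q_s(x)+\ell_s(x,u)$ gives (5). $\square$

## 3 Margin of a stage

We fix a relaxed policy, with states $(x_t)$ and loss $\mathcal L$, and a number $R_0\ge1$. Only Section 6 needs $R_0>1$.

For $a\in\mathcal D$, the *slope at scale* $R>0$ is

$$
P_t^a(R)=\frac{Q_t(x_t+Ra)-Q_t(x_t)}{R}.
$$

It lies in $[-\Lambda,\Lambda]$ and is nondecreasing in $R$. By the definition of $\ell_t$,

$$
\begin{aligned}
R\big(\mathbb E_tP^a_{t+1}(R)-P_t^a(R)\big)={}&\ell_t(x_t+Ra,u_t)-\ell_t(x_t,u_t)\\
&-\mathbb E_t\big[g_{t+1}(x_{t+1}+Ra)-g_{t+1}(x_{t+1})\big].
\end{aligned}\tag{6}
$$

In view of (4), slopes at large scales have little drift.

The *margin* of stage $t<T$ is

$$
\mu_t=\min_{v\in U_t}\max_{w\in U_t}\Big\{c_t(v-w)+P_t^{A_t(v-w)}(R_0)\Big\},\tag{7}
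$$

and we set $\mu_T=0$. The choice $w=v$ gives $\mu_t\ge0$. Choosing $v$ to minimize $c_tv$ gives $\mu_t\le\Lambda$. For $R\ge R_0$, let

$$
b_t^a(R)=\mu_t+P_t^a(R)-P_t^a(R_0)\ \in[\mu_t,\mu_t+2\Lambda].
$$

By (7), every $v\in U_t$ has a *witness* $w\in U_t$ whose direction $a=A_t(v-w)$ satisfies

$$
c_t(v-w)+P_t^a(R)\ge b_t^a(R)\qquad\text{for all }R\ge R_0.\tag{8}
$$

**Lemma 3.1.** *For every $v\in U_t$ there is $w\in U_t$ with*

$$
\ell_t(x_t,v)=c_t(v-w)+P_t^{A_t(v-w)}(1).
$$

*In particular, the forward pass (3) satisfies $\ell_t(x_t,u_t)\le\mu_t$.*

*Proof.* Let $z=x_t+A_tv$, let $\lambda\in\partial\mathcal Q_{t+1}(z)$, and let $w$ minimize $(c_t+\lambda A_t)w$ over $U_t$. For $u\in\operatorname{conv}U_t$,

$$
c_tu+\mathcal Q_{t+1}(z+A_t(u-w))\ge c_tu+\mathcal Q_{t+1}(z)+\lambda A_t(u-w)\ge c_tw+\mathcal Q_{t+1}(z).
$$

Hence $Q_t(z-A_tw)=c_tw+\mathcal Q_{t+1}(z)$, which is the stated identity. The last claim follows because (3) minimizes $\ell_t(x_t,\cdot)$ over $U_t$ and $P_t^a(1)\le P_t^a(R_0)$. $\square$

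For the forward pass we thus have $\mathcal L\le\mathbb E\sum_t\mu_t$. Our aim is an inequality in the other direction, valid for every relaxed policy:

$$
\mathbb E\sum_t\mu_t\le\tfrac12\mathcal L+F\,R_0\Lambda .\tag{9}
$$

Together, the two give $\mathcal L\le2FR_0\Lambda$. The next lemma selects a scale at which all directions are simple.

**Lemma 3.2.** *Let $q\ge1$ be an integer, $M=2^q$, $K=8N^2q+1$ and $r_1\ge R_0$. If $\mu_t>0$, there is $r\in\{r_1M^i:0\le i<K\}$ such that every $a\in\mathcal D$ is either*

- *steep: $b_t^a(r)\ge M\mu_t$; or*
- *flat: $b_t^a(r)<M\mu_t$ and $P_t^a(Mr)-P_t^a(r)\le b_t^a(r)/(8N)$.*

*Proof.* If $a$ is neither steep nor flat at $r$, then $b_t^a(Mr)>(1+\frac1{8N})b_t^a(r)$. Since $(1+\frac1{8N})^{8N}\ge2$, after $8Nq$ such scales the direction is steep at all larger scales. Each direction therefore excludes at most $8Nq$ of the $K$ scales. $\square$

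## 4 Bounds independent of the horizon

### 4.1 Case when the state is scalar

On the line, the forward pass stays close to one optimal relaxed trajectory. This gives a direct proof, which does not use Assumption 1.1.

**Theorem 4.1.** *Let $m=1$ and $|A_t(v-w)|\le\Delta$ for all $v,w\in U_t$. Suppose that the $g_t$ are convex, with deterministic Lipschitz constants of sum at most $L$. Then the forward pass (3) has loss at most $12L\Delta$.*

*Proof.* Build an optimal relaxed trajectory $(\bar x_t,\bar u_t)$ from $0$, choosing at each stage an optimal decision whose successor is closest to $x_{t+1}$. Write $\bar u_t$ as a convex combination of points of $U_t$.

We claim that $|x_t-\bar x_t|\le\Delta$. Suppose that this holds at $t$ and that $x_{t+1}-\bar x_{t+1}>\Delta$; the other sign is symmetric. Then $A_tu_t>A_t\bar u_t$. Take $w$ with positive weight in $\bar u_t$ and $A_tw\le A_t\bar u_t$, so that $a=A_t(u_t-w)\in(0,\Delta]$. By (3),

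$$
c_t(u_t-w)+\mathcal Q_{t+1}(x_{t+1})-\mathcal Q_{t+1}(x_{t+1}-a)\le0 .
$$

Since $x_{t+1}-a>\bar x_{t+1}$, convexity shows that $\bar u_t+\varepsilon(u_t-w)$ is also optimal for small $\varepsilon>0$. Its successor is closer to $x_{t+1}$, a contradiction.

Put $\rho(u,\lambda)=\max_{w\in U_t}(c_t+\lambda A_t)(u-w)$. Let $\lambda^+$ be the right derivative of $\mathcal Q_{t+1}$ at $\bar x_{t+1}+2\Delta$, and $\lambda^-$ its left derivative at $\bar x_{t+1}-2\Delta$. For $v\in U_t$, the claim places any $\lambda\in\partial\mathcal Q_{t+1}(x_t+A_tv)$ in $[\lambda^-,\lambda^+]$. Hence

$$
\ell_t(x_t,u_t)\le\ell_t(x_t,v)\le\rho(v,\lambda)\le\rho(v,\lambda^-)+\rho(v,\lambda^+).
$$

Averaging over $v$ gives $\ell_t(x_t,u_t)\le\rho(\bar u_t,\lambda^-)+\rho(\bar u_t,\lambda^+)$.

Let $w$ attain $\rho(\bar u_t,\lambda^+)$. If $A_tw\ge A_t\bar u_t$, the optimality of $\bar u_t$ gives $\rho(\bar u_t,\lambda^+)=0$. Otherwise, compare $\bar u_t$ with $w$ at the state $\bar x_t+3\Delta$. Between the two successors, the slopes of $\mathcal Q_{t+1}$ are at least $\lambda^+$. In both cases $\rho(\bar u_t,\lambda^+)\le\ell_t(\bar x_t+3\Delta,\bar u_t)$. The same holds for $\lambda^-$ with the shift $-3\Delta$. As in (4), each of these two shifted residuals has expected sum at most $6L\Delta$. $\square$

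### 4.2 Case when the data are deterministic

**Proposition 4.2.** *If the data and the policy are deterministic, (9) holds with $F$ depending only on $N$.*

*Proof.* Let $q$ be fixed below. For each stage $s$ with $\mu_s>0$, take $r$ from Lemma 3.2 with $r_1=R_0$, and set

$$
k_a=\min\big\{q,\ \lfloor\log_2(b_s^a(r)/\mu_s)\rfloor\big\}.
$$

Thus $a$ is steep if $k_a=q$, and flat otherwise. We call $(r,(k_a)_a)$ the *type* of $s$. There are at most $K(q+1)^N$ types. Fix one, and let $\mathcal S$ be its set of stages.

Define the nondecreasing sequence

$$
\tau_t=\sum_{s<t}\Big(2Mr\Lambda_{s+1}+\sum_{a\in\mathcal D}\big[\ell_s(x_s+ra,u_s)+\ell_s(x_s+Mra,u_s)\big]\Big).
$$

By (4), $\tau_T\le2N\mathcal L+6NMr\Lambda$. Write $\Lambda_{j,s}=\Lambda_{j+1}+\dots+\Lambda_s$. For $j\le s$ and $R\in\{r,Mr\}$, (6) gives

$$
P_j^a(R)-\Lambda_{j,s}\ge P_s^a(R)-(\tau_s-\tau_j)/R.\tag{10}
$$

To $s\in\mathcal S$ we attach the interval

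$$
I_s=[\tau_s-Mr\mu_s/4,\ \tau_s-Mr\mu_s/8].
$$

We show that every point belongs to fewer than $Nr$ of these intervals.

Let $\mathcal S'\ne\emptyset$ be the set of stages whose interval contains a given point $\tau$, and let $j=\min\mathcal S'$. For $s\in\mathcal S'$ we have

$$
Mr\mu_j/8\le\tau_j-\tau\le\tau_s-\tau\le Mr\mu_s/4 .
$$

Hence $\mu_j\le2\mu_s$ and $\tau_s-\tau_j\le Mr\mu_s/4$. We claim that every $v\in U_s$, with witness $w$ and direction $a$, satisfies

$$
c_s(v-w)+P_j^a(r)-\Lambda_{j,s}>0.\tag{11}
$$

If $a$ is steep, (8) and (10) at scale $r$ bound the left side below by $M\mu_s-M\mu_s/4>0$. If $a$ is flat, we use (8) and (10) at scale $Mr$, together with flatness at stage $j$. The left side is then at least

$$
b_s^a(Mr)-\frac{\mu_s}4-\frac{b_j^a(r)}{8}\ \ge\ 2^{k_a}\mu_s\Big(1-\frac14-\frac12\Big)>0 .
$$

This proves (11).

Take an optimal relaxed plan from $x_j$, and write its decisions as $\sum_vp_s(v)v$ with probability vectors $p_s$ on $U_s$. Suppose that $|\mathcal S'|\ge Nr$. Then for some $a$, the pairs $(s,v)$ with $s\in\mathcal S'$ and witness direction $a$ have total weight at least $r$. Choose weights $0\le p'_s(v)\le p_s(v)$ on these pairs, with sum exactly $r$.

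Start from $x_j+ra$ and follow the plan, but move the weight $p'_s(v)$ from $v$ to its witness. At time $t$, the state differs from that of the plan by $a\sum_{s\ge t}\sum_vp'_s(v)$. By Assumption 1.2 and (11),

$$
rP_j^a(r)=Q_j(x_j+ra)-Q_j(x_j)\le\sum_{s,v}p'_s(v)\big[\Lambda_{j,s}-c_s(v-w)\big]<rP_j^a(r).
$$

This contradiction shows that $|\mathcal S'|<Nr$.

All the intervals lie in $[-Mr\Lambda/4,\tau_T]$. Summing their lengths gives

$$
\frac{Mr}8\sum_{s\in\mathcal S}\mu_s\le Nr\Big(\tau_T+\frac{Mr\Lambda}4\Big),\qquad\text{so}\qquad\sum_{s\in\mathcal S}\mu_s\le\frac{16N^2}{M}\mathcal L+56N^2r\Lambda .
$$

Choose $q=q(N)$ such that $16N^2K(q+1)^N\le2^{q-1}$, and sum over the types. Since $r\le R_0M^K$, we obtain (9). $\square$

With Lemma 3.1 and $R_0=1$, we get a guarantee for relax-and-fix.

**Theorem 4.3.** *Under Assumptions 1.1 and 1.2, if the data are deterministic, the forward pass (3) has loss at most $C(N)\Lambda$, for every horizon and every way of breaking ties.*

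## 5 The general stochastic case

With random data the slopes also have a martingale part, and (10) fails. We replace the counting argument by one based on cuts.

### 5.1 Reusing cuts

Let $Q_t'(x;a)$ be the one-sided directional derivative, and set

$$
d_t^a(R)=R\big(Q_t'(x_t+Ra;a)-P_t^a(R)\big).
$$

Bounding the derivative by a difference quotient gives, for $r>0$ and integers $i\ge1$,

$$
d_t^a(ir)\le i(i+1)\,r\,\big[P_t^a((i+1)r)-P_t^a(ir)\big].\tag{12}
$$

Let $\kappa>0$. A triple $(R,R',\theta)$, with $R_0\le R\le R'$ and $\theta>0$, is *$\kappa$-suitable* for direction $a$ at stage $s$ if

$$
\theta\,b_s^a(R')\ge\mu_s,\qquad\theta\,d_s^a(R)\le\kappa\mu_s,\qquad\theta\big[P_s^a(R')-P_s^a(R)\big]\le\frac{\mu_s}{4N}.\tag{13}
$$

**Lemma 5.1.** *Let $\sigma\le\tau\le T$ be stopping times. Let $\mathcal S\subset[\sigma,\tau)$ be an adapted set of stages that contains $\sigma$ whenever $\sigma<T$. For each $a\in\mathcal D$, let $(R_a,R'_a,\theta_a)$ be $\mathcal F_\sigma$-measurable and $\kappa$-suitable for $a$ at every stage of $\mathcal S$. Then*

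$$
\mathbb E\sum_{s\in\mathcal S}\mu_s\le8N\kappa\ \mathbb E\Big[\mu_\sigma+\sum_{\sigma\le t<\tau}\zeta_t\Big],\qquad\zeta_t=\sum_{a\in\mathcal D}\frac{\theta_a}{R'_a}\,\ell_t(x_t+R'_aa,u_t).\tag{14}
$$

*Proof.* We define stopping times $j_1=\sigma,j_2,\dots$ at which cuts are renewed. At $j=j_i<\tau$, apply Lemma 2.2 at each point $x_j+R_aa$. Call the resulting objects $\lambda^a_s,e^a_s,\rho^a_s$, and set

$$
Z_s=\sum_a\frac{\theta_a}{R'_a}\,e_s^a(x_s+R'_aa)\ \ge0 .
$$

Let $j_{i+1}$ be the first $s\in\mathcal S$ after $j$ with $Z_s>\mu_s/2$, or $\tau$ if there is none. Terms with index $i$ are omitted on the event $j_i=\tau$.

Since the cut is tight at $x_j+R_aa$, we have

$$
0\le e_j^a(x_j)=R_a\big(\lambda_j^aa-P_j^a(R_a)\big)\le d_j^a(R_a).
$$

In particular $\lambda_j^aa\ge P_j^a(R_a)$, and so $e_j^a(x_j+R'_aa)\le R'_a[P_j^a(R'_a)-P_j^a(R_a)]$. By (13), $Z_j\le\mu_j/4$.

*Between renewals.* Let $s\in\mathcal S\cap[j_i,j_{i+1})$, and let $v\in U_s$ have witness $w$ and direction $a$. As $e_s^a(x_s)\ge0$, we have $\lambda_s^aa\ge P_s^a(R'_a)-e_s^a(x_s+R'_aa)/R'_a$. By (8) and (13),

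$$
\theta_a\rho_s^a(v)\ge\theta_a\big[c_s(v-w)+\lambda_s^aa\big]\ge\theta_ab_s^a(R'_a)-Z_s\ge\mu_s/2 .
$$

The affine function $\sum_a\theta_a\rho_s^a$ is therefore at least $\mu_s/2$ on all of $\operatorname{conv}U_s$.

Let $(\bar u_s)$ be an optimal relaxed policy from $x_j$. Its residuals vanish, so (5) gives $\mathbb E_j\sum_{s\ge j}\rho_s^a(\bar u_s)\le e_j^a(x_j)$. Consequently

$$
\mathbb E_j\sum_{s\in\mathcal S\cap[j_i,j_{i+1})}\mu_s\le2\sum_a\theta_ad_j^a(R_a)\le2N\kappa\,\mu_j .
$$

*Cost of the renewals.* Apply (5) along the shifted trajectories $x_s+R'_aa$. This gives $\mathbb E_sZ_{s+1}\le Z_s+\zeta_s$. By optional stopping,

$$
\tfrac12\,\mathbb E_j\big[\mu_{j_{i+1}}\mathbf 1_{j_{i+1}<\tau}\big]\le\mathbb E_jZ_{j_{i+1}}\le\tfrac14\mu_j+\mathbb E_j\sum_{j_i\le t<j_{i+1}}\zeta_t .
$$

Summing over $i$ yields $\mathbb E\sum_i\mu_{j_i}\le2\,\mathbb E\mu_\sigma+4\,\mathbb E\sum_{\sigma\le t<\tau}\zeta_t$. Combined with the estimate between renewals, this proves (14). $\square$

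### 5.2 Variation of the slopes

The triples in Lemma 5.1 will have to change from time to time. The next lemma pays for these changes. Put $w_0=\Lambda/(4NT)$.

**Lemma 5.2.** *Let $0<R\le R'$ be deterministic, and let $W_t=P_t^a(R')-P_t^a(R)$. Let $\sigma_1\le\sigma_2\le\dots\le T$ be stopping times. Call the increment $\delta_i=W_{\sigma_{i+1}}-W_{\sigma_i}$ large if $|\delta_i|\ge(W_{\sigma_i}+w_0)/4$. Then, for an absolute constant $C$,*

$$
\mathbb E\sum_{i:\ \delta_i\text{ large}}|\delta_i|\le C\log(9NT)\,\big(\Lambda+\mathcal L/R\big).
$$

*Proof.* By (4) and (6),

$$
\mathbb E\sum_t|\mathbb E_tW_{t+1}-W_t|\le4\mathcal L/R+6\Lambda .
$$

Let $y_i=W_{\sigma_i}+w_0\in[w_0,2\Lambda+w_0]$ and $f(y)=y\log(y/w_0)$. On this interval, $0\le f\le3\Lambda\log(9NT)$ and $0\le f'\le2\log(9NT)$. Since $f''(y)=1/y$,

$$
f(y_{i+1})-f(y_i)-f'(y_i)\delta_i\ge\frac{\delta_i^2}{2\max(y_i,y_{i+1})}.
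$$

The right side is at least $|\delta_i|/10$ when $\delta_i$ is large. Sum over $i$ and take expectations. The differences of $f$ telescope. By optional stopping, the linear terms contribute at most $2\log(9NT)(4\mathcal L/R+6\Lambda)$. $\square$

### 5.3 Classification of the stages

**Proposition 5.3.** *For every relaxed policy, (9) holds with $F=C(N)(\log2T)^{9N}$.*

*Proof.* Let $n$ be the least power of two that is at least $\log_2(2T+2)$ and at least a large constant $n_0(N)$. Set

$$
X=n^9,\qquad\nu=\log_2X,\qquad q=\lceil\nu^{1/3}\rceil,
$$

and let $M,K$ be as in Lemma 3.2. For $n_0$ large we have $M^K\le n$. The sign $\lesssim$ hides factors that depend only on $N$.

The stages with $\mu_s<\Lambda/T$ contribute at most $\Lambda$. We give each other stage $s$ an $\mathcal F_s$-measurable type, making all choices by a fixed rule.

**Step 1: high and low directions.** Consider the $N$ scales $r_0=R_0X^l$, $0\le l<N$. For each $a\ne0$, at most one of them satisfies $b_s^a(r_0)<X\mu_s\le b_s^a(Xr_0)$, and none does for $a=0$. Hence there is $r_0$ such that every direction is either

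- *high*: $b_s^a(r_0)\ge X\mu_s$; or
- *low*: $b_s^a(Xr_0)<X\mu_s$.

The type records $r_0$ and the set of high directions.

**Step 2: triples for the low directions.** Put $Y_t^a=P_t^a(Xr_0)-P_t^a(n^5r_0)$.

*Case I: $Y_s^a\le\mu_s/(4N)$ for every low $a$.* Let $\kappa=n^5r_0$. By (12) with $i=1$, the triple $(n^5r_0,Xr_0,1)$ is $\kappa$-suitable for every low direction. The type also records $\lfloor\log_2(\Lambda/\mu_s)\rfloor$. The number of types in Case I is $\lesssim n$.

*Case II: $Y_s^{a^*}>\mu_s/(4N)$ for some low $a^*$.* Since $a^*$ is low, $Y_s^{a^*}<X\mu_s$. The type records $a^*$ and $\lfloor\log_2(Y_s^{a^*}/\mu_s)\rfloor$.

Take $r$ from Lemma 3.2 with $r_1=n^2r_0$, so that $n^2r_0\le r$ and $Mr\le n^3r_0$. Let $\kappa=4\nu^2r$. For a low direction $a$, choose scales as follows.

- If $a$ is flat, take $R=r$ and $R'=Mr$.
- If $a$ is steep, note that $b_s^a((\nu+1)r)\le b_s^a(Xr_0)<2^\nu\mu_s$. So there is $i\le\nu$ with $b_s^a((i+1)r)\le2b_s^a(ir)$. Take $R=R'=ir$.

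In both cases take $\theta=2^{-k}$, where $2^k\mu_s\le b_s^a(R)<2^{k+1}\mu_s$, so that $0\le k<\nu$.

The first condition of (13) is clear. For a flat direction, $\theta[P_s^a(Mr)-P_s^a(r)]\le\mu_s/(4N)$, and (12) gives $\theta d_s^a(r)\le r\mu_s$. For a steep direction the third condition is trivial, and (12) gives $\theta d_s^a(ir)\le4\nu^2r\mu_s$. The triple is therefore $\kappa$-suitable. In both cases

$$
\theta/R'\le1/(Mr),
$$

because $\theta\le1/M$ for a steep direction. The type records $r$ and these triples. The number of types in Case II is $\lesssim q\nu^{2N+1}$.

**Step 3: epochs, and triples for the high directions.** Fix a type, and let $\mathcal S$ be its adapted set of stages. For high $a$ and $1\le i\le n+1$, put

$$
W_t^{a,i}=P_t^a(ir_0)-P_t^a(r_0).
$$

We split $\mathcal S$ into *epochs*. The first starts at $\sigma_1=\min\mathcal S$. Suppose that an epoch starts at $\sigma$, and put $\varepsilon=\mu_\sigma$. The next one starts at the first later $s\in\mathcal S$ that violates one of the conditions

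$$
\varepsilon/4\le\mu_s\le4\varepsilon,\qquad|W_s^{a,i}-W_\sigma^{a,i}|\le\tfrac12\big(X\varepsilon+W_\sigma^{a,i}\big)\quad\text{for all high }a\text{ and all }i.\tag{15}
$$

Starting times that do not exist are set equal to $T$.

Fix an epoch and a high direction $a$, and write $G_s^i=X\varepsilon+W_s^{a,i}$. We have $G_\sigma^1=X\varepsilon$. Since $\varepsilon\ge\Lambda/T$, we also have $G_\sigma^{n+1}\le X\varepsilon+2\Lambda<2^nX\varepsilon$. So there is $i\le n$ with $G_\sigma^{i+1}\le2G_\sigma^i$. Take

$$
R=R'=ir_0,\qquad\theta=32\varepsilon/G_\sigma^i\le32/X .
$$

At every stage $s\in\mathcal S$ of the epoch, (15) and (12) give

$$
b_s^a(ir_0)\ge X\mu_s+W_s^{a,i}\ge G_\sigma^i/8,\qquad d_s^a(ir_0)\le2n^2r_0G_s^{i+1}\le6n^2r_0G_\sigma^i .
$$

Hence $\theta b_s^a(ir_0)\ge4\varepsilon\ge\mu_s$ and $\theta d_s^a(ir_0)\le768n^2r_0\mu_s$. For $n_0$ large, $768n^2r_0\le\kappa$ in both cases. The triple is thus $\kappa$-suitable throughout the epoch.

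We apply Lemma 5.1 to each epoch and add the results:

$$
\mathbb E\sum_{s\in\mathcal S}\mu_s\lesssim\kappa\,\mathbb E\Big[\sum_h\mu_{\sigma_h}+\sum_{t\ge\sigma_1}\zeta_t\Big].\tag{16}
$$

**Step 4: the two sums in (16).** We bound the sum of the $\zeta_t$ by (4). For a high direction the index $i$ depends on the epoch, so we sum over its $n$ possible values. The high directions contribute $\lesssim(n/X)(\Lambda+\mathcal L/r_0)$. The low directions contribute $\lesssim\Lambda+\mathcal L/(Xr_0)$ in Case I, and $\lesssim\Lambda+\mathcal L/(Mr)$ in Case II.

We turn to the starts of the epochs. The first one contributes at most $\Lambda$. Consider a later start $s<T$, and let $\sigma$ be the preceding one.

Suppose that the first condition of (15) holds at $s$. Then some $W^{a,i}$ violates the second. Its increment $\delta$ is large in the sense of Lemma 5.2, and $\mu_s\le4\varepsilon\le8|\delta|/X$. There are $\lesssim n$ such processes. By Lemma 5.2, these starts contribute $\lesssim(n^2/X)(\Lambda+\mathcal L/r_0)$.

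Suppose instead that the first condition fails. This cannot happen in Case I, where the type fixes $\mu$ up to a factor 2. In Case II, the type fixes $Y^{a^*}/\mu$ up to a factor 2. So $Y^{a^*}$ changes by a factor of at least 2 between $\sigma$ and $s$. As $Y_\sigma^{a^*}\ge w_0$, its increment $\delta$ is large, and $\mu_s\le4NY_s^{a^*}\le8N|\delta|$. By Lemma 5.2, these starts contribute $\lesssim n(\Lambda+\mathcal L/(n^5r_0))$.

**Step 5: summation.** Inserting these estimates in (16), we get for one type

$$
\mathbb E\sum_{s\in\mathcal S}\mu_s\lesssim
\begin{cases}
n^{-2}\mathcal L+n^5r_0\Lambda&\text{in Case I},\\[2pt]
\nu^2(n^{-1}+M^{-1})\mathcal L+\nu^2n^4r_0\Lambda&\text{in Case II}.
\end{cases}
$$

Summing over the types and using $r_0\le R_0X^{N-1}$,

$$
\mathbb E\sum_t\mu_t\lesssim\Big[\frac1n+q\nu^{2N+3}\Big(\frac1n+\frac1M\Big)\Big]\mathcal L+\big[n^6+q\nu^{2N+3}n^4\big]R_0X^{N-1}\Lambda .
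$$

Since $M\ge2^{\nu^{1/3}}$, the first bracket tends to $0$ as $n\to\infty$. The second is $o(X)$. For $n_0(N)$ large, (9) therefore holds with $F=X^N=n^{9N}$. Finally, $n\lesssim\log2T$. $\square$

Lemma 3.1 with $R_0=1$ now gives our main result.

**Theorem 5.4.** *Under Assumptions 1.1 and 1.2, on every finite scenario tree and for every way of breaking ties, the forward pass (3) satisfies*

$$
\mathcal L\le C(N)\,\Lambda\,(\log2T)^{9N}.
$$

**Remark 5.5.** Propositions 4.2 and 5.3 do not use (3). If the decisions solve (3) only up to errors $\varepsilon_t$, the bounds of Theorems 4.3 and 5.4 therefore increase by at most $2\,\mathbb E\sum_t\varepsilon_t$.

The integrality of the points of $U_t$ has not been used either. Both theorems thus cover bounded mixed integer linear decision sets, provided that the vertices of their convex hulls satisfy Assumption 1.1. Take these vertices as $U_t$. Minimizing over the larger set in (3) preserves the inequality $\ell_t(x_t,u_t)\le\mu_t$.

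## 6 Feasible set

We now add to (1) the constraint $x_T\in\mathfrak X_T=\{x:Bx\le\beta\}$.

**Assumption 6.1.** *The sets $U_t$, the matrices $A_t$ and the set $\mathfrak X_T$ are deterministic. The matrix $B$ and the vectors of $\mathcal D$ are integer. We have $|c_t(v-w)|\le\Lambda$ for all $v,w\in U_t$. Some sequence of decisions $u_t\in U_t$ ends in $\mathfrak X_T$.*

No Slater condition is required, and $\mathfrak X_T$ may be a single point.

A decision $v\in U_t$ is *admissible* at $x_t$ if it has an integer continuation that ends in $\mathfrak X_T$. The *constrained forward pass* solves (3) over the admissible decisions, with the Bellman functions of the constrained relaxation. It is the procedure (14) of [4], with each stage polytope replaced by its integer hull.

Let $\operatorname{viol}(x)=\|(Bx-\beta)^+\|_1$. Let $V_t(x)$ be the least final violation reachable from $x$ at stage $t$ by relaxed decisions. The function $V_t$ is deterministic. We write $Q_t^\pi$ for the Bellman functions (2) when $\pi\operatorname{viol}$ is added to $g_T$, and $Q_t^\infty$ for those of the constrained relaxation.

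We use the classical tool of proximity theory [5, 12]. A *circuit* of a rational subspace is a primitive nonzero integer vector of the subspace with minimal support. Every vector of an $N$-dimensional rational subspace is a nonnegative combination of at most $N$ circuits whose nonzero entries have the same signs as its own.

Let $D$ be the matrix whose columns are the vectors of $\mathcal D$. Let $\Gamma$ be the largest $\ell_1$-norm of a circuit of the subspace $\{(f,BDf):f\in\mathbb R^{\mathcal D}\}$. Then every $f\ge0$ can be written with at most $N$ terms as

$$
f=\sum_i\alpha_iz^i,\qquad\alpha_i>0,\quad z^i\in\mathbb Z_+^{\mathcal D}\setminus\{0\},\quad\|z^i\|_1\le\Gamma,\tag{17}
$$

where each nonzero entry of $BDz^i$ has the sign of the corresponding entry of $BDf$.

**Lemma 6.2.** *If $V_t(x)=0$ and $\pi\ge\pi_0:=2\Lambda\Gamma$, then $Q_t^\pi(x)=Q_t^\infty(x)$.*

*Proof.* Clearly $Q_t^\pi\le Q_t^\infty$. Take an optimal policy of the penalized problem from $x$, with final state $x_T$. Represent its decisions by adapted probability vectors $p_s$ on $U_s$.

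We repair it stage by stage. Let $p'_s$ be a probability vector closest to $p_s$ in $\ell_1$-norm, among those that keep $V_{s+1}=0$ at the next repaired state. The repaired policy is adapted, and its final state $x'_T$ lies in $\mathfrak X_T$.

Fix a scenario. One obtains $p'_s$ from $p_s$ by moving mass from the points where $p_s>p'_s$ to those where $p_s<p'_s$. Let $f_a$ be the total mass moved, over all stages, from a point $w$ to a point $v$ with $A_s(v-w)=a$. Then $x'_T=x_T+Df$. Decompose $f$ by (17).

We claim that for each $i$, some constraint $k$ is tight at $x'_T$ and has $(BDz^i)_k\le-1$. Otherwise $x'_T-\varepsilon Dz^i\in\mathfrak X_T$ for small $\varepsilon>0$. This point is reached by reducing all the moves of direction $a$ by the fraction $\varepsilon z_a^i/f_a$, for each $a$ with $z_a^i>0$. At the first stage affected, we get a vector strictly closer to $p_s$ that still has a feasible continuation. This contradicts the choice of $p'_s$.

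For such a constraint $k$, the sign condition gives

$$
\sum_i\alpha_i|(BDz^i)_k|=-(BDf)_k=(Bx_T-\beta)_k .
$$

Hence $\sum_i\alpha_i\le\operatorname{viol}(x_T)$ and $\|f\|_1\le\Gamma\operatorname{viol}(x_T)$. The repair changes the decision costs by at most $\Lambda\|f\|_1$, and the state costs by at most $\Lambda\|f\|_1$. Their sum is at most the penalty saved. $\square$

Consider now one scenario of the constrained forward pass. We say that stage $s$ *offers* $a$ if $a=A_s(v-u_s)$ for some $v\in U_s$. A stage $t$ is *late* if it offers a direction that fewer than $\Gamma$ stages $s\ge t$ offer. At most $N\Gamma$ stages are late. From now on, $R_0=2N\Gamma^2$.

**Lemma 6.3.** *Suppose that $t$ is not late and that $v\in U_t$ is not admissible at $x_t$. Then $a=A_t(v-u_t)$ satisfies $V_t(x_t+R_0a)\ge1$.*

*Proof.* Suppose that a relaxed continuation from $x_t+R_0a$ has violation less than 1. For $a'\in\mathcal D$, let $f_{a'}$ be the total weight that it gives to decisions $w\in U_s$ with $A_s(w-u_s)=a'$. Add $R_0$ to $f_a$. The continuation then ends at $x_T+Df$.

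In (17), some term $\alpha z$ has $\alpha z_a\ge R_0/N$. Thus $z_a\ge1$ and $\alpha\ge2\Gamma$.

Every direction in the support of $z$ is offered by at least $\Gamma$ stages $s\ge t$. For $a$, this holds because $t$ is not late. For $a'\ne a$, it holds because $f_{a'}\ge\alpha$ and each stage contributes at most 1. Since $\|z\|_1\le\Gamma$, we can realize $z$ by changing the decisions of the forward pass at distinct stages, beginning with $v$ at stage $t$. This integer trajectory ends at $x_T+Dz$.

A constraint with $(BDz)_k\le0$ holds at this point. If $(BDz)_k\ge1$, then

$$
(BDz)_k+1\le\alpha(BDz)_k\le(BDf)_k<(\beta-Bx_T)_k+1,
$$

so the constraint holds as well. Hence $v$ is admissible, a contradiction. $\square$

**Theorem 6.4.** *Under Assumptions 1.1, 1.2 and 6.1, the constrained forward pass ends in $\mathfrak X_T$ in every scenario. Its expected cost is at most*

$$
Q_0^\infty(0)+C(\mathcal D,B)\,\Lambda\,(\log2T)^{9N}.
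$$

*If all the data are deterministic, its cost is at most $Q_0^\infty(0)+C(\mathcal D,B)\Lambda$. The constant does not depend on $\beta$.*

*Proof.* Feasibility follows from admissibility. The problem with penalty $\pi$ satisfies Assumption 1.2 with the constant $\Lambda^\pi=\Lambda+\pi\max_{a\in\mathcal D}\|Ba\|_1$.

By Lemma 6.2, the residual $\ell_t(x_t,v)$ of an admissible $v$ is the same for all $\pi\in[\pi_0,\infty]$. So is the loss $\mathcal L$. Lemma 3.1, applied with penalty $\pi_0$, gives

$$
\ell_t(x_t,u_t)\le\Lambda':=\Lambda+\Lambda^{\pi_0}.
$$

Take $\pi=\pi_0+2R_0\Lambda'$, and compute slopes and margins from $Q^\pi$. Let $t$ be a stage that is not late. We show that for every $v\in U_t$, the maximum in (7) is at least $\ell_t(x_t,u_t)$.

If $v$ is admissible, this follows from Lemma 3.1 and $\ell_t(x_t,v)\ge\ell_t(x_t,u_t)$.

If $v$ is not admissible, take $w=u_t$ and $a=A_t(v-u_t)$. We have $Q_t^\pi\ge Q_t^{\pi_0}+(\pi-\pi_0)V_t$ everywhere, and $Q_t^\pi(x_t)=Q_t^{\pi_0}(x_t)$. By Lemma 6.3,

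$$
c_t(v-u_t)+P_t^a(R_0)\ge-\Lambda-\Lambda^{\pi_0}+\frac{\pi-\pi_0}{R_0}=\Lambda'\ge\ell_t(x_t,u_t).
$$

Thus $\ell_t(x_t,u_t)\le\mu_t$ at all but at most $N\Gamma$ stages of each scenario. With (9),

$$
\mathcal L\le N\Gamma\Lambda'+\mathbb E\sum_t\mu_t\le N\Gamma\Lambda'+\tfrac12\mathcal L+FR_0\Lambda^\pi .
$$

Both $\Lambda'$ and $\Lambda^\pi$ are at most $C(\mathcal D,B)\Lambda$. Propositions 5.3 and 4.2 give the two values of $F$. $\square$

## 7 Limitations of the forward pass

The first example shows that the integer hull of each stage cannot be replaced by an arbitrary linear relaxation.

**Example 7.1.** Let $m=1$, $A_t=1$, $g_t=0$ and $T=3k$, with the constraint $x_T\le k$. The first $k$ stages have an integer decision $0\le u_t\le1$ at price $-1$. The last $2k$ stages have an integer decision $0\le2u_t\le1$ at price $-2$.

If integrality is merely dropped, the relaxation reserves the whole capacity for the later half units. The forward pass then never acts and has cost $0$. The integer optimal value is $-T/3$.

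The second example shows that uniform closeness to the Bellman function does not explain our results.

**Example 7.2.** Let $m=2$, let $T$ be even, and take $U_t=\{0,1\}$ and $c_t=-1/T$. The decision $u_t$ is added to $x^1$ when $t$ is even, and to $x^2$ when $t$ is odd. The only state cost is $g_T(x)=\max(x^1,x^2)$. The relaxed and the integer costs-to-go both lie between $g_T-1$ and $g_T$.

In (3), replace $\mathcal Q_{t+1}$ by $\max(x^1-1,x^2)$ when $t$ is even, and by $\max(x^1,x^2)$ when $t$ is odd. These functions are convex and within distance 1 of both costs-to-go. Yet $u_t=1$ is then the unique minimizer at every stage. The resulting cost is $T/2-1$, whereas doing nothing costs $0$.

## 8 Conclusion

We have studied the policy that takes integer decisions against the exact Bellman functions of the stage-wise convex hull relaxation. With additive dynamics, a fixed finite set of directions and bounded total Lipschitz constant, its errors do not accumulate linearly. The loss is polylogarithmic in the horizon on every finite scenario tree, and bounded for deterministic data. The same holds with a final state constraint under Assumption 6.1.

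Apart from Theorem 4.1, our constants are very large. The results describe growth in $T$ and do not predict the gap on short instances such as the one tested in [4]. We do not know whether the logarithmic factor is necessary when $m\ge2$, or what happens in that case without Assumption 1.1.
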